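\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{obs}[teo]{Remark}
\newtheorem{defin}{Definition}
\newenvironment{dem}[1][Proof]{\par\noindent{\it #1:} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\tn}{\tilde\nu}

\begin{document}

\begin{center}
{\Large\bf Exact orders for products of overlaps\\ in the SK model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a fixed product of $k$ overlaps, each weighted by the last spins of its two replicas, in the Gaussian Sherrington--Kirkpatrick model without external field. For $\beta<1$ its expectation is known to have an expansion in powers of $1/N$. We show that the first nonzero coefficient is that of $N^{-(k-p)}$, where $p$ is the largest number of edge-disjoint cycles in the graph of the product, and we give a positive formula for it. This term has relative error $O(N^{-1}(1-\beta^2)^{-3})$ whenever $N(1-\beta^2)^3\ge1$. For large $N$ we also obtain upper and lower bounds which match up to constants, uniformly in $0\le\beta\le1$. Finally, for each fixed $\beta<1$, it is NP-hard to decide whether a given coefficient of a given product is nonzero.
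\end{abstract}

\section{Introduction}

The setting of this note is the Sherrington--Kirkpatrick (SK) model without external field. The energy of a configuration $\si\in\Sigma_N=\{-1,1\}^N$ is defined by
$$
-\mathcal H_N(\si)=\frac1{\sqrt N}\sum_{1\le i<j\le N}g_{i,j}\si_i\si_j,
$$
with independent standard Gaussian couplings $g_{i,j}$. At inverse temperature $\beta\ge0$, the Gibbs measure gives $\si$ a weight proportional to $e^{-\beta\mathcal H_N(\si)}$. Independent samples $\si^1,\si^2,\dots$ from it are called replicas. We write $\langle f\rangle$ for the average of a function of the replicas, and $\nu(f)=\E\langle f\rangle$.

Set $R_{l,l'}=N^{-1}\sum_{i\le N}\si_i^l\si_i^{l'}$ and $\ep_l=\si_N^l$. The quantities of interest are
$$
U(G)=\nu\Big(\prod_{i=1}^k\ep_{j_i}\ep_{l_i}R_{j_i,l_i}\Big),
$$
where $G$ is a family of $k$ pairs $\{j_i,l_i\}$ with $j_i\ne l_i$. We regard $G$ as a graph with $|G|=k$ edges. Parallel edges are allowed and are distinguished from one another. Let $\lambda=\lambda(G)$ be the number of vertices of odd degree. If $\lambda=0$ we call $G$ {\it even}; the factors $\ep_l$ then cancel, and $U(G)$ is a joint moment of overlaps.

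For $\beta<1$ the rescaled overlaps are asymptotically Gaussian (see \cite{GT,T1}, and \cite{Cr} for multi-overlaps). The Gaussian limit gives the order of a joint moment only when every pair occurs an even number of times. Bardina, M\'arquez-Carreras, Rovira and Tindel \cite[Theorem 1.1 and Proposition 5.1]{BMRT} proved that, for fixed $\beta<1$, every $G$ and every $n$,
\begin{equation}\label{old}
U(G)=\sum_{j\le n}\frac{C_G(\beta,j)}{N^j}+O(N^{-n-1}),
\qquad C_G(\beta,j)=0\ \mbox{ for }\ j<\frac k2+\frac\lambda4 .
\end{equation}
They obtained several coefficients with a computer program; see also \cite{Be} for the second moment. Closer to the critical point, Talagrand \cite[Section 11.7]{T2} showed that the Gaussian behavior persists when $N(1-\beta^2)^3\to\infty$. At $\beta=1$, Du and Huang \cite{DH1,DH2} proved that $R_{1,2}$ has scale $N^{-1/3}$ and found its limit law.

Our aim is to find how far the vanishing statement in (\ref{old}) can be pushed, by proving a lower bound for every $G$ together with an upper bound that matches it.

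Cycles and paths will always be simple, with at least one edge, and will be identified with their sets of edges. Two parallel edges form a cycle. Let $p=p(G)$ be the largest number of edge-disjoint cycles in $G$. Let $\cD(G)$ be the set of partitions of the edges of $G$ into exactly $p(G)$ cycles and any number of paths. Recall the Narayana polynomials
$$
\cN_0(z)=1,\qquad \cN_m(z)=\frac1m\sum_{i=0}^{m-1}\binom mi\binom m{i+1}z^i ,
$$
and set, for $m\ge1$ and $\beta<1$,
$$
a_m=\frac{\cN_{m-1}(\beta^2)}{(1-\beta^2)^{2m-1}},\qquad b_m=\beta^2a_m+1_{\{m=1\}},
$$
$$
A_G(\beta)=\sum_{D\in\cD(G)}\ \prod_{{\rm cycles}\ C\in D}a_{|C|-1}\prod_{{\rm paths}\ P\in D}b_{|P|}.
$$
The main result is the following.

\begin{teo}\label{t1}
For every graph $G$ there is a constant $K(G)$ such that, for all $N\ge2$ and $0\le\beta<1$ with $N(1-\beta^2)^3\ge1$,
$$
\left|\frac{N^{k-p}\,U(G)}{A_G(\beta)}-1\right|\le\frac{K(G)}{N(1-\beta^2)^3}.
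$$
In particular, for every $\beta<1$, we have $C_G(\beta,j)=0$ for $j<k-p$, and $C_G(\beta,k-p)=A_G(\beta)\ge1$.
\end{teo}

\begin{obs}\rm
(a) The exponent $k/2+\lambda/4$ of (\ref{old}) equals the true exponent $k-p$ if and only if the pairs of odd multiplicity in $G$ are vertex-disjoint (Lemma \ref{size}). It can be too small by a factor close to $2$: for a cycle, $U(G)\sim a_{k-1}N^{-(k-1)}$.

(b) The values $a_1,a_2,a_3$ agree with the examples in \cite{BMRT}, except that the numerator $1+\beta$ printed there for the $4$-cycle should be $1+\beta^2$.

(c) Neither the power of $N$ nor that of $1-\beta^2$ in the error can be improved in general. Indeed, by \cite[Theorem 1.3]{BMRT}, the relative error for $\nu(R_{1,2}^2)$ at fixed $\beta$ is $-\beta^2(1+\beta^2)N^{-1}(1-\beta^2)^{-3}+O(N^{-2})$.
\end{obs}

The order of magnitude can be followed all the way to the critical point.

\begin{teo}\label{t2}
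Set $\tau_N=\max(1-\beta^2,N^{-1/3})$ and
$$
w(G)=N^{-(k-p)}\,\tau_N^{-(2k-3p-\lambda/2)} .
$$
For every graph $G$ there is a constant $K(G)$ such that, for all $N\ge K(G)$ and $0\le\beta\le1$,
$$
w(G)/K(G)\le U(G)\le K(G)\,w(G).
$$
\end{teo}

When $1-\beta^2\le N^{-1/3}$ we have $w(G)=N^{-k/3-\lambda/6}$, and $p$ has disappeared. This is the power counting of (\ref{old}) with the overlap scale $N^{-1/2}$ replaced by $N^{-1/3}$. Thus that counting, which is usually not sharp at fixed $\beta<1$, is sharp for every graph at criticality.

Theorem \ref{t1} also limits what any program for the coefficients can achieve.

\begin{teo}\label{t3}
Fix $0\le\beta<1$. If $G$ has $3m$ edges, no two of them parallel, and $\Delta(G)$ is the number of partitions of its edges into triangles, then
$$
C_G(\beta,2m)=\Delta(G)\,(1-\beta^2)^{-3m}.
$$
Consequently it is NP-hard to decide, given $G$ and $j$, whether $C_G(\beta,j)\ne0$.
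\end{teo}

Two earlier results are close to special cases of these. For a single cycle and fixed $\beta<1$, the limit in probability of the rescaled Gibbs average follows from the resolvent formula for the matrix $(\langle\si_i\si_j\rangle)$ of Brennecke, Schertzer, Xu and Yau \cite{BSXY}. For independent Gaussian or spherical vectors, the analogue of $\beta=0$, Moore and Russell \cite{MR} related products of inner products to circuit partitions and deduced a hardness result. We know of no earlier determination of the order of $U(G)$ for general $G$ at any $0<\beta\le1$.

The note is organized as follows. Section 2 contains the cavity expansion and Section 3 the combinatorics of $A_G$. Theorems \ref{t1}, \ref{t2} and \ref{t3} are proved in Sections 4, 5 and 6. Two estimates which are needed only for uniformity near $\beta=1$ are proved in the Appendix.

From now on $0\le\beta\le1$, and
$$
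\tau=1-\beta^2,\qquad \delta=(N\tau_N)^{-1/2}\in[N^{-1/2},N^{-1/3}].
$$
The positive constants $K$ and $c$, and those implied by $O(\cdot)$, can change between occurrences. They may depend on the graphs and other fixed parameters involved, but never on $N$ or $\beta$.

\section{The cavity method}

For $t\in[0,1]$, let $\nu_t$ be defined as $\nu$, with each coupling $g_{i,N}$ replaced by $\sqrt t\,g_{i,N}$. Then $\nu_1=\nu$, while under $\nu_0$ the $\ep_l$ are independent uniform signs, independent of the other spins. For an edge $e=\{l,l'\}$ put
$$
R_e=R_{l,l'},\qquad \ep_e=\ep_l\ep_{l'},\qquad R_e^-=R_e-\ep_e/N .
$$
For a graph $H$, let $R_H$, $\ep_H$, $R_H^-$ be the products of these quantities over its edges, so that $U(H)=\nu(\ep_HR_H)$.

We use Talagrand's derivative formula (\cite{T1}; \cite[Proposition 2.1]{BMRT}). Its coefficients add up to zero, so it can be written with either $R$ or $R^-$.

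\begin{prop}\label{deriv}
For a function $f$ of $n$ replicas,
\begin{align*}
\nu_t'(f)={}&\beta^2\sum_{l<l'\le n}\nu_t(f\ep_l\ep_{l'}R^-_{l,l'})
-\beta^2n\sum_{l\le n}\nu_t(f\ep_l\ep_{n+1}R^-_{l,n+1})\\
&+\beta^2\frac{n(n+1)}2\,\nu_t(f\ep_{n+1}\ep_{n+2}R^-_{n+1,n+2}).
\end{align*}
\end{prop}

The next bound is in \cite{T1} for fixed $\beta<1$ and in \cite{DH1} for $\beta=1$; see also \cite[Section 11.7]{T2}. We need a single constant for all temperatures, so a proof is included in the Appendix.

\begin{prop}\label{mom}
For every $m\ge1$, $\nu(|R_{1,2}|^m)\le K(m)\delta^m$ for all $N\ge2$ and $0\le\beta\le1$.
\end{prop}

For $f\ge0$, Proposition \ref{deriv} gives $|\nu_t'(f)|\le2n^2\nu_t(f)$, hence $\nu_t(f)\le e^{2n^2}\nu(f)$. By H\"older's inequality and Proposition \ref{mom},
\begin{equation}\label{crude}
\nu_t(|R_H^-|)\le K\delta^{|H|},\qquad 0\le t\le1.
\end{equation}
Set $u(H)=\nu_0(\ep_HR_H^-)$. Then $u(\emptyset)=1$, and $u(H)=0$ unless $H$ is even.

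\begin{defin}
Let $S$ be a set of edges of $H$ and $J$ a finite multiset of pairs of distinct replica indices. Write $H'=H-S+J$ for the graph obtained by deleting $S$ and adding $J$ as new edges, and put $s=|S|$, $j=|J|$. The pair $(S,J)$ is {\rm admissible} for $H$ if $H'$ is even.
\end{defin}

Every odd vertex of $H$ must meet $S$ or $J$, so an admissible pair satisfies
\begin{equation}\label{sj}
s+j\ge\lambda(H)/2 .
\end{equation}
The following lemma combines Transformations a and b of \cite{BMRT}.

\begin{lema}\label{expa}
Let $H$ have its vertices in $\{1,\dots,n\}$ and let $M\ge1$. Then
$$
U(H)=\sum_{(S,J)}c_J\,\beta^{2j}N^{-s}\,u(H')+O(\delta^M),
$$
where the sum is over the admissible pairs with $j<M$ and vertices in $\{1,\dots,n+2M\}$. The numbers $c_J$ depend only on $n$ and $J$, and $c_J=1$ if $J$ consists of distinct pairs in $\{1,\dots,n\}$.
\end{lema}

\begin{dem}
Since $\ep_eR_e=\ep_eR_e^-+1/N$, we have $U(H)=\sum_SN^{-s}\nu(\ep_{H-S}R^-_{H-S})$. Expand each term by Taylor's formula at $t=0$, computing the derivatives with Proposition \ref{deriv}. Each differentiation adds one edge, so the remainder of order $M$ is $O(\delta^M)$ by (\ref{crude}). At every differentiation, an edge inside $\{1,\dots,n\}$ has coefficient $\beta^2$. If $J$ consists of $j$ distinct edges of this kind, its $j!$ orderings cancel the factor $1/j!$ of Taylor's formula.
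\end{dem}

\section{The leading coefficient}

In this section $\beta<1$. The series $\cN=\sum_{m\ge0}\cN_m(\beta^2)z^m$ satisfies the classical equation $\cN=1+z\cN(\tau+\beta^2\cN)$. Put $a(z)=\sum_{m\ge1}a_mz^m$ and $b(z)=\sum_{m\ge1}b_mz^m$. Then $a(z)=(z/\tau)\cN(z/\tau^2)$ and $b=z+\beta^2a$. The equation becomes $\tau a=z+za+\beta^2a^2$, that is, $a=b/(1-b)$. In other words,
\begin{equation}\label{comp}
a_m=\sum_{r\ge1}\ \sum_{m_1+\dots+m_r=m}b_{m_1}\cdots b_{m_r}.
\end{equation}
Thus $a_m$ is the total weight of all the ways of cutting a path of length $m$ into subpaths.

Call {\it packing} of $G$ a family of $p(G)$ edge-disjoint cycles. Removing a packing leaves a forest with the same odd vertices as $G$. This forest can be split into $\lambda/2$ paths, by repeatedly removing a path between two leaves. In particular, a packing of an even graph covers all its edges.

\begin{lema}\label{size}
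Let $G$ be a graph and $\alpha=2k-3p-\lambda/2$.

(a) We have $k\ge2p+\lambda/2$, and hence $\alpha\ge0$. Moreover $k=2p+\lambda/2$ if and only if the pairs of odd multiplicity are vertex-disjoint.

(b) We have $\tau^{-\alpha}\le A_G\le K\tau^{-\alpha}$.

(c) If $G$ is even and $e\in G$, then $p(G-e)=p(G)-1$, $A_{G-e}=A_G$, $w(G-e)=w(G)$ and $U(G-e)=U(G)$.
\end{lema}

\begin{dem}
(a) Each cycle of a packing has at least two edges, and the remaining forest has at least $\lambda/2$. If equality holds, all the cycles have length two and the forest is a matching, which consists of the pairs of odd multiplicity. Conversely, if these pairs form a matching, removing one copy of each leaves $(k-\lambda/2)/2$ edge-disjoint cycles of length two.

(b) We have $\tau^{1-2m}\le a_m\le K\tau^{1-2m}$ and $0\le b_m\le a_m$. An element of $\cD(G)$ has $r\ge\lambda/2$ paths, so its weight is at most $K\tau^{3p+r-2k}\le K\tau^{-\alpha}$. For the lower bound, take an element with exactly $\lambda/2$ paths and cut these paths in all possible ways. By (\ref{comp}) the total weight obtained is $\prod_Ca_{|C|-1}\prod_Pa_{|P|}\ge\tau^{-\alpha}$.

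(c) Every packing of $G$ uses $e$, which gives the first claim. Removing from $G$ a packing of $G-e$ leaves a nonempty even graph without two edge-disjoint cycles. This is a single cycle $C$, and it contains $e$. An element of $\cD(G-e)$ is therefore the same as a packing of $G$ together with a way of cutting the path $C-e$. Now (\ref{comp}) gives $A_{G-e}=A_G$. The claim on $w$ follows since $\lambda(G-e)=2$. Finally, by symmetry between sites, $\nu(R_G)=\nu(\ep_eR_{G-e})$, and $\ep_e=\ep_{G-e}$.
\end{dem}

The next lemma identifies the terms of Lemma \ref{expa} that contribute at leading order.

\begin{lema}\label{tight}
For a pair $(S,J)$ admissible for $H$, set $\gamma=p(H)+j-p(H')$. Then $\gamma\ge0$. If $\gamma=0$, then $J$ consists of at most $|H|$ distinct pairs of vertices of $H$. Moreover
\begin{equation}\label{rec}
\sum_{(S,J):\,\gamma=0}\beta^{2j}A_{H'}=A_H .
\end{equation}
\end{lema}

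\begin{dem}
Take $D'\in\cD(H')$. Since $H'$ is even, $D'$ is a partition into $p(H')$ cycles. At most $j$ of them meet $J$, and at most $p(H)$ avoid $J$. Hence $\gamma\ge0$.

If $\gamma=0$, exactly $p(H)$ cycles avoid $J$, and each of the others contains exactly one edge of $J$. Deleting that edge turns it into a path in $H$. Regard also each edge of $S$ as a path, and mark it. We obtain an element $D$ of $\cD(H)$ in which some paths of length one are marked.

Conversely, start from such a marked $D$. Let $S$ be the set of marked edges, and let $J$ list the pairs of endpoints of the unmarked paths. The paths of $D$ are edge-disjoint and lie in a forest, so these pairs are distinct. Closing each unmarked path with its edge of $J$ gives a partition of $H'$ into $p(H)+j$ cycles. So $(S,J)$ is admissible, $\gamma=0$, and this partition belongs to $\cD(H')$.

The two constructions are inverse to each other, which proves the assertion on $J$. In the left side of (\ref{rec}), an unmarked path $P$ has weight $\beta^2a_{|P|}$ and a marked one has weight $1$. Summing over the markings gives each path the weight $b_{|P|}$.
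\end{dem}

\begin{obs}\rm
As an illustration, take the path $H=\{12,23\}$. The pairs with $\gamma=0$ are $(\emptyset,\{13\})$, $(\emptyset,\{12,23\})$, $(\{12\},\{23\})$, $(\{23\},\{12\})$ and $(H,\emptyset)$. Identity (\ref{rec}) reads $\beta^2a_2+(1+\beta^2a_1)^2=a_2$. The admissible pair $(\emptyset,\{14,34\})$ brings in a new replica and has $\gamma=1$.
\end{obs}

\section{Proof of the main result}

Throughout this section $x=N\tau^3\ge1$. Thus $\tau_N=\tau$, and
$$
\frac1N=\tau\delta^2,\qquad \delta=\tau x^{-1/2}.
$$
Write $\mu(H)=A_HN^{p(H)-|H|}$. By Lemma \ref{size}, $w(H)\le\mu(H)\le Kw(H)$, so we have to prove that
\begin{equation}\label{goal}
U(H)-\mu(H)=O(w(H)/x).
\end{equation}
For an even graph $G$, set $\eta(G)=u(G)-\mu(G)$. Note that $\eta(\emptyset)=0$.

\medskip
\begin{dem}[Proof of Theorem \ref{t1}]
We proceed in four steps.

\smallskip
{\it Step 1. Subtraction of the leading term.} For an admissible pair we have $|H'|=|H|-s+j$ and $p(H')=p(H)+j-\gamma$. Substituting gives
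\begin{align}
N^{-s}w(H')&=\tau^{2s+j-\lambda(H)/2}\,x^{-\gamma}\,w(H),\label{w}\\
N^{-s}\delta^{|H'|}&=\tau^s\,\delta^{|H|+s+j}.\label{d}
\end{align}
The power of $\tau$ in (\ref{w}) is nonnegative by (\ref{sj}).

Apply Lemma \ref{expa} with $M=3|H|+3$, so that $\delta^M\le N^{-|H|-1}\le\tau w(H)/x$. By Lemma \ref{tight}, all the pairs with $\gamma=0$ occur in the sum, with $c_J=1$, and they satisfy $\sum\beta^{2j}N^{-s}\mu(H')=\mu(H)$. Hence
\begin{equation}\label{sub}
U(H)-\mu(H)=\sum_{(S,J)}c_J\beta^{2j}N^{-s}\big(\eta(H')+1_{\{\gamma\ge1\}}\mu(H')\big)+O\Big(\frac{\tau w(H)}x\Big).
\end{equation}

{\it Step 2. A closed inequality for $\eta$.} Let $G$ be even and nonempty, and pick $e\in G$. By Lemma \ref{size}(c), the left side of (\ref{sub}) is the same for $H=G$ and for $H=G-e$. For $H=G$ the pair $(\emptyset,\emptyset)$ contributes $\eta(G)$. For $H=G-e$ the pair $(\emptyset,\{e\})$ contributes $\beta^2\eta(G)$. Both have $\gamma=0$.

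Let $\sum^*$ denote the sum over all the other pairs of the two expansions. Each of them has $2s+j-\lambda(H)/2\ge1$, so by (\ref{w})
\begin{equation}\label{gain}
N^{-s}w(H')\le\tau x^{-\gamma}w(G).
\end{equation}
Equating the two expansions and dividing by $1-\beta^2=\tau$, we get
\begin{equation}\label{closed}
|\eta(G)|\le K\frac{w(G)}x+\frac K\tau\sum\nolimits^*N^{-s}|\eta(H')|.
\end{equation}

{\it Step 3. Iteration.} We claim that, for every integer $r\ge0$ and every even $G$,
\begin{equation}\label{ind}
|\eta(G)|\le K(G,r)\Big(\frac{w(G)}x+\delta^{|G|}x^{-r/2}\Big).
\end{equation}
For $r=0$ this follows from (\ref{crude}) and from
\begin{equation}\label{wd}
w(G)=\delta^{|G|}x^{p(G)-|G|/2}\le\delta^{|G|}.
\end{equation}
Assume (\ref{ind}) for some $r$ and all even graphs. We prove it for $r+1$ by induction on $|G|$, the empty graph being trivial. The finitely many pairs in $\sum^*$ are of two kinds.

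\begin{itemize}
\item If $|H|+s+j\ge|G|+1$, then (\ref{d}) gives $N^{-s}\delta^{|H'|}\le\delta^{|G|+1}=\tau x^{-1/2}\delta^{|G|}$. We bound $\eta(H')$ by (\ref{ind}) at level $r$.
\item Otherwise $H=G-e$, $s=1$ and $j=0$. Then $|H'|=|G|-2$ and $N^{-1}\delta^{|H'|}=\tau\delta^{|G|}$. We bound $\eta(H')$ by (\ref{ind}) at level $r+1$, which is available for this smaller graph.
\end{itemize}
In both cases, using also (\ref{gain}),
$$
\tau^{-1}N^{-s}|\eta(H')|\le K\big(w(G)/x+\delta^{|G|}x^{-(r+1)/2}\big).
$$
Together with (\ref{closed}), this proves the claim. Taking $r=|G|+2$ and using the identity in (\ref{wd}), we find $\eta(G)=O(w(G)/x)$ for every even $G$.

\smallskip
{\it Step 4. Conclusion.} Insert this bound in (\ref{sub}), for an arbitrary graph $H$. By (\ref{w}) every term is $O(w(H)/x)$, which is (\ref{goal}). The statement on the coefficients follows by fixing $\beta<1$ and comparing with (\ref{old}).
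\end{dem}

The same asymptotics hold without averaging over the disorder.

\begin{cor}
If $N\ge2$ and $N(1-\beta^2)^3\ge1$, then
$$
\E\Big(\frac{N^{k-p}\langle\ep_GR_G\rangle}{A_G(\beta)}-1\Big)^2\le\frac{K(G)}{N(1-\beta^2)^3}.
$$
\end{cor}

\begin{dem}
We have $\E\langle\ep_GR_G\rangle^2=U(G_2)$, where $G_2$ consists of two vertex-disjoint copies of $G$. Clearly $p(G_2)=2p$ and $A_{G_2}=A_G^2$. Expand the square and apply Theorem \ref{t1} to $G$ and $G_2$.
\end{dem}

\section{The critical window}

When $N\tau^3$ stays bounded the iteration above gains nothing, and positivity has to come from elsewhere. The Appendix obtains it from a symmetry of the spherical model, in the following form.

\begin{prop}\label{pos}
Let $G$ be even and $L\ge1$. There is $K=K(G,L)$ such that $\nu(R_G)\ge N^{-|G|/3}/K$ whenever $N\ge K$ and $0\le\tau\le LN^{-1/3}$.
\end{prop}

\begin{dem}[Proof of Theorem \ref{t2}]
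Choose $L\ge1$ such that the error in Theorem \ref{t1} is at most $1/2$ for $\tau\ge LN^{-1/3}$. In that range the result follows from Lemma \ref{size}(b).

Suppose now $\tau\le LN^{-1/3}$. Then $w(G)$ is comparable to $N^{-m/3}$, where $m=k+\lambda/2$. Apply Lemma \ref{expa} to $G$ with $M=m+1$. By (\ref{crude}), the term indexed by $(S,J)$ is $O(N^{-(k+2s+j)/3})$. By (\ref{sj}) we have $2s+j\ge\lambda/2$, with equality exactly when $S=\emptyset$ and $J$ is a perfect matching of the odd vertices. Therefore
$$
U(G)=\beta^\lambda\sum_Ju(G+J)+O(N^{-(m+1)/3}),
$$
the sum being over these matchings (only $J=\emptyset$ if $\lambda=0$). The same formula for the even graph $G+J$, which has $m$ edges, reads $\nu(R_{G+J})=u(G+J)+O(N^{-(m+1)/3})$. Hence
$$
U(G)=\beta^\lambda\sum_J\nu(R_{G+J})+O(N^{-(m+1)/3}).
$$
Each summand lies between $N^{-m/3}/K$ and $KN^{-m/3}$ by Propositions \ref{pos} and \ref{mom}, and $\beta\ge1/2$ for large $N$.
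\end{dem}

\section{Complexity of the computation}

\begin{dem}[Proof of Theorem \ref{t3}]
All the cycles of $G$ have at least three edges. So $p\le m$, with equality if and only if $\Delta(G)>0$. If $p<m$, then $k-p>2m$, and $C_G(\beta,2m)=0$ by Theorem \ref{t1}. If $p=m$, then $\cD(G)$ is the set of partitions into triangles, and $C_G(\beta,2m)=\Delta(G)a_2^m$ with $a_2=\tau^{-3}$. Holyer \cite{Ho} proved that it is NP-complete to decide whether the edges of a simple graph can be partitioned into triangles. The map $G\mapsto(G,2m)$ is the required reduction.
\end{dem}

For instance, let $n\equiv1$ or $3\pmod 6$, and let $s_n$ be the number of Steiner triple systems on $\{1,\dots,n\}$. Taking the complete graph, we get for fixed $n$ and $\beta<1$
$$
\nu\Big(\prod_{l<l'\le n}R_{l,l'}\Big)\sim s_n\,\big(N^2(1-\beta^2)^3\big)^{-n(n-1)/6}.
$$

\appendix
\section{Appendix: comparison with the spherical model}

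We prove Propositions \ref{mom} and \ref{pos}. The method is that of Du and Huang \cite{DH1}: the ratio $X$ below, the two-replica kernel and the use of its log-concavity are theirs. We replace their random matrix input by two integration by parts identities, valid at every temperature, and we carry out the comparison for any number of replicas. Proposition \ref{mom} is trivial for bounded $N$, so we take $N$ large throughout.

Three standard facts will be used; for the first two see \cite{BL}.
\begin{itemize}
\item[(i)] A probability measure with a log-concave density with respect to a Gaussian measure has covariance matrix at most that of the Gaussian.
\item[(ii)] Marginals of log-concave functions are log-concave.
\item[(iii)] An even log-concave probability density $f$ with variance $d^2$ satisfies $f(0)\ge1/(Kd)$ and $f(q)\le Kd^{-1}e^{-|q|/(Kd)}$, with $K$ universal.
\end{itemize}

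Complete the couplings to a symmetric matrix $W$ with independent centered Gaussian diagonal entries $g_{i,i}$ of variance $2$. The law of $W$ is invariant under orthogonal conjugation. On the sphere $|y|^2=N$ set $h(y)=\beta\,y^TWy/(2\sqrt N)$, so that $\E h(y^1)h(y^2)=N\beta^2R_{1,2}^2/2$. On $\Sigma_N$, $h$ differs from $-\beta\mathcal H_N$ by a term independent of $\si$.

Let $Z$ and $\tilde Z$ be the uniform averages of $e^h$ over $\Sigma_N$ and over the sphere, and let $X=Z/\tilde Z$. Write $\langle\cdot\rangle^\sim$ and $\tn$ for the spherical analogues of $\langle\cdot\rangle$ and $\nu$. By invariance,
$$
\Psi_n=\E\big[\tilde Z^{-n}e^{h(y^1)+\dots+h(y^n)}\big]
$$
depends only on the overlap matrix of $y^1,\dots,y^n$. For a function $F$ of that matrix,
\begin{equation}\label{kern}
\E[X^n\langle F\rangle]=\E_{\rm cube}[F\Psi_n],\qquad \tn(F)=\E_{\rm sph}[F\Psi_n],
\end{equation}
where the right sides refer to independent uniform points. In particular $\Psi_1=1$ and $\E X=1$.

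\begin{lema}\label{reg}
The function $\psi(q)=\log\Psi_2$, where $q=R_{1,2}$, is even, and $0\le\psi''\le N\beta^2$. For $n\times n$ overlap matrices $r,r'$, in Frobenius norm,
$$
|\log\Psi_n(r)-\log\Psi_n(r')|\le N\max(\|r-I\|,\|r'-I\|)\,\|r-r'\|.
$$
\end{lema}

\begin{dem}
Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $r$. Up to zeros, they are also those of $N^{-1}\sum_ly^l(y^l)^T$. Diagonalizing the latter matrix gives $\log\Psi_n(r)=\phi(\theta)$, where
$$
\phi(\theta)=\log\E\Big[\tilde Z^{-n}\exp\Big(\frac{\beta\sqrt N}2\sum_{l\le n}\theta_lg_{l,l}\Big)\Big].
$$
The Hessian of $\phi$ is $N\beta^2/4$ times the covariance matrix of $(g_{l,l})_{l\le n}$ under the tilted measure. Since $\log\tilde Z$ is convex in $W$, (i) gives $0\le\nabla^2\phi\le(N\beta^2/2)I$. As $\phi$ is symmetric and $\psi(q)=\phi(1+q,1-q)$, the first claim follows.

By symmetry again, the gradient of the restriction of $\phi$ to $\{\sum\theta_l=n\}$ vanishes at $(1,\dots,1)$. The second claim follows from the Hessian bound and the Hoffman--Wielandt inequality $|\theta-\theta'|\le\|r-r'\|$.
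\end{dem}

Under $\tn$, the density of $R_{1,2}$ on $(-1,1)$ is
$$
\rho(q)=\omega_Ne^{\psi(q)}(1-q^2)^{(N-3)/2},\qquad \omega_N=\sqrt{N/2\pi}\,(1+O(1/N)).
$$
Set $d^2=\tn(R_{1,2}^2)$. By Lemma \ref{reg}, $(\log\rho)''\le3-N\tau$. Thus $\rho(q)e^{-3q^2/2}$ is log-concave, and (iii) gives
\begin{equation}\label{rho}
\rho(0)\ge\frac1{Kd},\qquad\rho(q)\le\frac Kde^{-|q|/(Kd)},\qquad\tn(|R_{1,2}|^m)\le K(m)d^m.
\end{equation}
Since $\psi$ is minimal at $0$ and $\int\rho=1$, we have $\psi(0)\le0$. Hence $\psi(q)\le Nq^2/2$ and $\rho(q)\le K\sqrt Ne^{-(N-3)q^4/4}$. It follows that $d\ge cN^{-1/2}$, and that $d\to0$ uniformly in $\beta\le1$.

\begin{lema}\label{sph}
We have $d\le K\delta$. If $G$ is even and $\tau\le LN^{-1/3}$, then $\tn(R_G)\ge c(G,L)N^{-|G|/3}$ for $N\ge K(L)$.
\end{lema}

\begin{dem}
If $\tau\ge N^{-1/3}$, (i) gives $d^2\le1/(N\tau-3)\le2\delta^2$. Assume from now on $\tau\le LN^{-1/3}$, so that $\beta^2\ge1/2$ for large $N$. Constants may depend on $L$.

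Let $\nabla_V$ be the derivative in $y^1$ along the tangent vector field $V=y^2-R_{1,2}y^1$, whose divergence is $-(N-1)R_{1,2}$. For $l\ge2$ we have $\nabla_VR_{1,l}=R_{2,l}-R_{1,2}R_{1,l}$; put $B_l=R_{1,l}\nabla_VR_{1,l}$. Let $F$ be a polynomial in the overlaps of $n\ge2$ replicas. Integrating by parts on the sphere, and then in the Gaussian variable $\nabla_Vh(y^1)$, we get
$$
(N-1)\tn(R_{1,2}F)=\tn(\nabla_VF)+N\beta^2\,\tn\Big(F\Big(\sum_{l=2}^nB_l-nB_{n+1}\Big)\Big).
$$
Let $\kappa_m=\tn(R_{1,2}R_{2,3}\cdots R_{m,1})$. Taking $F=R_{1,2}$ and $F=R_{1,3}R_{2,3}$, and using (\ref{rho}), we obtain
\begin{align}
\tau d^2+2\beta^2\kappa_3&=1/N+O(d^4),\label{i1}\\
\tau\kappa_3+3\beta^2\kappa_4&=d^2/N+\beta^2\tn(R_{1,3}^2R_{2,3}^2)+O(d^5).\label{i2}
\end{align}

Let $z_i$ be the coordinates of $y/\sqrt N$ in an eigenbasis of $W$. The spherical Gibbs measure is invariant under a change of sign of any $z_i$. With $\chi_i=\langle z_i^2\rangle^\sim$ we therefore have $\kappa_m=\E\sum_i\chi_i^m$. So $\kappa_m\ge0$ and $\kappa_4^2\le\kappa_3\kappa_5\le K\kappa_3d^5$.

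By (\ref{i1}), $1/N\le\tau d^2+Kd^3$. Hence $d\ge cN^{-1/3}$ and $\tau\le Kd$. By Jensen's inequality $\tn(R_{1,3}^2R_{2,3}^2)\ge d^4$. Since $d\to0$, (\ref{i2}) gives
$$
d^4\le Kd\kappa_3+K(\kappa_3d^5)^{1/2},
$$
so $\kappa_3\ge cd^3$. Returning to (\ref{i1}), we get $d^3\le K/N$. With $L=1$ this completes the proof that $d\le K\delta$.

Let $\chi=\max_i\chi_i$, attained at $i_0$. Then
$$
cd^3\le\kappa_3\le\E\big[\chi\langle R_{1,2}^2\rangle^\sim\big]\le Kd^2(\E\chi^2)^{1/2},
$$
so $\E\chi^2\ge cN^{-2/3}$. Expand $\langle R_G\rangle^\sim$ using $R_{l,l'}=\sum_iz_i^lz_i^{l'}$. Each term is a product of mixed moments of $z$, which are nonnegative by the sign symmetry. The term in which every edge carries the index $i_0$ is $\prod_l\langle z_{i_0}^{\deg l}\rangle^\sim$. All degrees being even, it is at least $\chi^{|G|}$. A nonempty even graph has $|G|\ge2$, so $\tn(R_G)\ge(\E\chi^2)^{|G|/2}$.
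\end{dem}

\begin{lema}\label{X}
Uniformly in $\beta\le1$:

(a) $\E[X^2\langle1_{\{|R_{1,2}|\ge vd\}}\rangle]\le Ke^{-v/K}$ for all $v\ge0$;

(b) $\E(X-1)^2\le KN^{-1/5}$;

(c) $\PP(\log X\le-\log^3N)\le Ke^{-(\log^2N)/K}$.
\end{lema}

\begin{dem}
(a) Let $P_N(q)$ be the probability that two uniform points of $\Sigma_N$ have overlap $q$. Stirling's formula gives $P_N(q)\le KN^{-1/2}e^{-Nq^2/2}$. Thus $P_N(q)e^{\psi(q)}\le K\rho_1(q)/N$, where $\rho_1(q)=\omega_Ne^{\psi(q)-Nq^2/2}$ is even and log-concave. For $|q|\le1/2$,
\begin{equation}\label{ratio}
\rho_1(q)/\rho(q)=e^{O(q^2+Nq^4)}.
\end{equation}
Since $d\le KN^{-1/3}$, (\ref{rho}) and (\ref{ratio}) provide a constant $v_0$ with $\rho_1(v_0d)\le\rho_1(0)/e$ for large $N$. By log-concavity, $\rho_1(q)\le Kd^{-1}e^{-|q|/(v_0d)}$ on $[-1,1]$. Sum over the values of $q$, whose spacing is $2/N\le d$, and use (\ref{kern}).

(b) For $|q|\le N^{-3/10}$, Stirling's formula gives $P_N(q)e^{\psi(q)}=\frac2N\rho_1(q)(1+O(N^{-1/5}))$. By (\ref{ratio}) and the bound $|(\log\rho_1)'(q)|\le N|q|$, this equals
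$$
(1+O(N^{-1/5}))\int_{q-1/N}^{q+1/N}\rho .
$$
By (a), the other values of $q$ contribute at most $K\exp(-N^{1/30}/K)$ to $\E X^2$. So $\E X^2\le1+KN^{-1/5}$, while $\E X=1$.

(c) Put $f=N\beta^2/4=\log\E Z=\log\E\tilde Z$. By Gaussian integration by parts, the derivative of $f-\E\log\tilde Z$ with respect to $\beta^2$ is $Nd^2/4\le K/\tau_N$. So $f-\E\log\tilde Z\le K\log N$. Also $\E(\log\tilde Z-f)_+\le1$, whence $\E(f-\log\tilde Z)_+\le K\log N$.

Let $\Phi(v)=\PP(\log Z\le v)$. Markov's inequality and (b) give
$$
\Phi(f-K\log N)\le1/2,\qquad\Phi(f+2)\ge1-e^{-2}.
$$
We now use convexity for the lower tail, in the spirit of \cite{PV}. Since $\log Z$ is convex in $W$, $\Phi$ is log-concave by (ii). Extrapolating from the two values above, $\Phi(f-\frac12\log^3N)\le e^{-(\log^2N)/K}$. Finally $\PP(\log\tilde Z\ge f+\frac12\log^3N)\le e^{-(\log^3N)/2}$ by Markov's inequality.
\end{dem}

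\begin{dem}[Proof of Proposition \ref{mom}]
Let $Y=|R_{1,2}|/d\le K\sqrt N$. As $d\le K\delta$, it is enough to bound $\E\langle Y^m\rangle$. We use Lemma \ref{X}. The event $X\ge1/2$ contributes at most $4\E[X^2\langle Y^m\rangle]\le K$. The event $\log X\le-\log^3N$ contributes at most $KN^{m/2}e^{-(\log^2N)/K}$. On the remaining event, separate $Y\le\log^4N$ from $Y>\log^4N$. The contribution is at most
$$
KN^{-1/5}\log^{4m}N+KN^{m/2}\exp\big(2\log^3N-(\log^4N)/K\big),
$$
which is bounded.
\end{dem}

\begin{dem}[Proof of Proposition \ref{pos}]
By Lemma \ref{sph}, it suffices to show that
$$
N^{|G|/3}\big(\nu(R_G)-\tn(R_G)\big)\to0
$$
along every sequence with $N\to\infty$ and $\beta=\beta_N\le1$. Let the vertices of $G$ lie in $\{1,\dots,n\}$, put $\ell=\binom n2$, and view $R=(R_{l,l'})_{l<l'\le n}$ as a point of $\mathbb R^\ell$. All the moments of $Q=N^{1/3}R$ are bounded under both $\nu$ and $\tn$. Passing to a subsequence, we may assume that its two laws converge to probability measures $\zeta$ and $\tilde\zeta$. It remains to prove $\zeta=\tilde\zeta$.

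Set $T(r)=\sum_{l<l'<l''}r_{l,l'}r_{l',l''}r_{l,l''}$ and
$$
\varphi_N(r)=(N/2\pi)^{\ell/2}\exp\big(-N|r|^2/2+NT(r)\big).
$$
The estimates that follow are uniform for $N^{1/3}r$ in a compact set.

For uniform points of the sphere, the density of $R$ is the determinant of the overlap matrix to the power $(N-n-1)/2$, times a constant equivalent to $(N/2\pi)^{\ell/2}$; see \cite[Section 5.1]{Mu}. Expanding the logarithm of the determinant, this density is $(1+o(1))\varphi_N(r)$.

For uniform points of $\Sigma_N$, $NR$ is a sum of $N$ independent copies of $\xi=(\ep_l\ep_{l'})_{l<l'}$, and
$$
\log\E e^{r\cdot\xi}=|r|^2/2+T(r)+O(|r|^4).
$$
As $\xi$ has identity covariance, the differences of its values generate a lattice $\Lambda$ of full rank, and $R$ lies in a coset of $\Lambda/N$. For $r$ in this coset, tilt the law of $\xi$ by $e^{r\cdot\xi}$. The tilted covariance is $I+o(1)$, and the tilted mean of $NR$ is $Nr+O(N|r|^2)=Nr+o(\sqrt N)$. We apply the lattice local limit theorem \cite[Section 22]{BR}, whose Fourier proof is uniform over laws with a fixed finite support and weights bounded below. It gives $\{R=r\}$ the tilted probability $(1+o(1))(2\pi N)^{-\ell/2}\det\Lambda$. Undoing the tilt,
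$$
\PP_{\rm cube}(R=r)=(1+o(1))\,\varphi_N(r)\,N^{-\ell}\det\Lambda .
$$

Now $N^{-\ell}\det\Lambda$ is the volume of a cell of $\Lambda/N$. Over such a cell, $\log\varphi_N$ varies by $O(N^{-1/3})$, and so does $\log\Psi_n$, by Lemma \ref{reg}. Hence (\ref{kern}) shows that, for every continuous $F\ge0$ with compact support,
$$
\E[X^n\langle F(Q)\rangle]=\tn(F(Q))+o(1).
$$
For $0<v<1$ we have
$$
v^n\nu(F(Q))\le\E[X^n\langle F(Q)\rangle]+\|F\|_\infty\PP(X<v),
$$
and $\PP(X<v)\to0$ by Lemma \ref{X}(b). Letting $N\to\infty$ and then $v\to1$ gives $\int F\,d\zeta\le\int F\,d\tilde\zeta$. Both measures have mass one, so they are equal.
\end{dem}

\end{document}
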